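\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The cellwise implosion breakdown point of rank correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cellwise robust precision matrix estimators are often computed from a rank correlation matrix. Their breakdown point of 50\% holds for a fixed penalty, and it is the penalty that keeps the estimate bounded. We ask which fraction of the cells in each column must be replaced to drive the smallest eigenvalue of the correlation matrix itself to zero. For a large number $p$ of independent variables, the answer is asymptotic to $(2\pi p)^{-1/2}$ for quadrant correlation, $(6\pi p)^{-1/2}$ for Spearman correlation and $(2\pi p\log p)^{-1/2}$ for Gaussian rank correlation. For Kendall correlation it is exactly $1/2$, in every dimension and at every distribution with bivariate densities. The Kendall matrix therefore attains the maximal cellwise breakdown point without any penalty or eigenvalue constraint. For normal data, its finite-sample breakdown point stays bounded away from zero for $p$ up to order $n/\log n$.
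\end{abstract}

\section{Introduction}

Outliers can ruin a covariance estimate in two ways. Its largest eigenvalue may become arbitrarily large (explosion), or its smallest eigenvalue may approach zero (implosion). Implosion is the main concern when the estimate is inverted, as it is for Mahalanobis distances, discriminant rules and partial correlations.

In the cellwise model of \citet{Alqallaf}, single entries of the $n\times p$ data matrix are contaminated, and implosion is hard to prevent. \citet{RR23} showed that replacing a fraction of about $1/p$ of the cells in each column implodes every affine equivariant covariance estimator; see also the review of \citet{HRR}. The cellwise minimum covariance determinant \citep{RR24} reaches 50\%, but its definition includes a lower bound on the eigenvalues.

A different approach was taken by \citet{OC}. They combine robust scales with the quadrant, Spearman or Gaussian rank correlation matrix and pass the result to the graphical lasso \citep{Friedman}. For a fixed penalty $\rho>0$, they prove a cellwise breakdown point of 50\%. \citet{LohTan} studied related estimators based on transformed Kendall and Spearman correlations and added error bounds. The proof of \citet{OC} only needs the correlation matrix to be positive semidefinite with bounded entries, so it applies just as well to Pearson correlation. Implosion is excluded by the penalty, and this protection disappears when $\rho$ tends to zero with the sample size.

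As \citet{RR23} remark, only the explosion breakdown point has been stated for these rank based covariance matrices. The familiar breakdown values of rank correlations \citep{Boudt,RR21} concern the sign of a single coefficient. We are not aware of a result on the implosion of the matrices.

In this paper, we determine their implosion breakdown points. For the three correlations used by \citet{OC}, the breakdown point is $O(p^{-1/2})$ at every normal distribution, and we find its sharp asymptotics under independence. The untransformed Kendall matrix behaves differently: its implosion breakdown point is $1/2$ for every $p$. This is the largest possible value, since two columns can be made identical by replacing half of each.

The difference is not visible in the values of the coefficients. Kendall and quadrant correlation agree at the normal model, and they have the same set of attainable matrices \citep{HK,MNS}. The closest indication known to us is due to \citet{BLR}, who showed that for clean independent data the limiting spectral distribution of the Kendall matrix is bounded away from zero. Our proof is based on a rigidity property. If a Kendall matrix is singular, then every clean cell involved in the linear dependence determines another cell of its row. That cell must be contaminated, and it cannot serve two clean cells.

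Section~\ref{sec:def} gives the definitions. Kendall correlation is treated in Section~\ref{sec:kendall}, and the other three correlations in Section~\ref{sec:scores}. Section~\ref{sec:app} draws the consequences for precision matrix estimation, and Section~\ref{sec:concl} lists what remains open.

\section{Rank correlation matrices under cellwise contamination}
\label{sec:def}

\subsection{The implosion breakdown point}

Let $\bX\in\R^{n\times p}$, $p\ge2$, consist of the first $n$ rows of an i.i.d.\ sequence from a distribution $F$ with continuous margins. We write $\bX^m$ for any matrix obtained by replacing at most $m$ cells in each column. The positions and new values may depend on all of $\bX$. Ties are allowed and receive midranks, and $\sign(0)=0$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_p$.

Quadrant, Spearman and Gaussian rank correlation have the score functions
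\[
J(u)=\sign(u-\tfrac12),\qquad J(u)=\sqrt{12}\,(u-\tfrac12),\qquad J(u)=\Phi^{-1}(u).
\]
If $r_{ij}$ is the rank of $x_{ij}$ in its column, the score of this cell is $y_{ij}=J(r_{ij}/(n+1))$. For quadrant correlation we use the customary $y_{ij}=\sign(x_{ij}-\med_l x_{lj})$, which is the same in the absence of ties. The \emph{score matrix} and the \emph{Kendall matrix} are
\[
\bR(\bX)=\frac1n\sum_{i=1}^n y_iy_i^\top,\qquad
\bT(\bX)=\frac1{n(n-1)}\sum_{i\ne l}\sign(x_i-x_l)\sign(x_i-x_l)^\top,
\]
where $x_i,y_i\in\R^p$ are the rows and the sign is taken coordinatewise. Both are positive semidefinite.

For either matrix $\mathbf A$, define
\[
\Lambda_n(\epsilon)=\min_{\bX^m:\ m\le\epsilon n}\lambda_p(\mathbf A(\bX^m)),\qquad
\epsilon^-(\mathbf A,F)=\sup\{\epsilon:\ \liminf_{n\to\infty}\Lambda_n(\epsilon)>0\text{ a.s.}\},
\]
with $\sup\emptyset=0$. We call $\epsilon^-$ the \emph{implosion breakdown point}. Below this level, the matrix is eventually nonsingular for every contamination, with a bound on its inverse that does not deteriorate with $n$.

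Copying half of the first column into the second, and the other half of the second into the first, shows that
\begin{equation}\label{eq:half}
\epsilon^-(\mathbf A,F)\le 1/2.
\end{equation}
For $\epsilon\le1/2$ and large $n$, the diagonal entries stay between positive constants. Normalizing them to one therefore does not change $\epsilon^-$. Since only the ordering within columns matters, we may transform the margins of $F$ as convenient.

\subsection{Limits of contaminated samples}

The following lemma reduces lower bounds on $\epsilon^-$ to statements about random vectors. In it, $U$ represents a clean row, $V$ and $Y$ are its scaled ranks and scores after contamination, and $C_j$ is the event that cell $j$ was retained. Null sets are Borel sets of Lebesgue measure zero.

\begin{lemma}\label{lem:limit}
Let $F$ have uniform margins and let $\epsilon<1/2$. With probability one, every sequence of samples $\bX^m$ with $m\le\epsilon n$ and $n\to\infty$ has a subsequence for which there are random vectors $U,V,Y$ and events $C_1,\dots,C_p$ with the following properties.
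\begin{itemize}
\item[(a)] $U\sim F$ and $\Prob(C_j)\ge1-\epsilon$.
\item[(b)] $\bT(\bX^m)\to\E[\sign(V-V')\sign(V-V')^\top]$, where $V'$ is an independent copy of $V$.
\item[(c)] $\Prob(C_j,\,V_j=t)=0$ for all $t$. If $(U_j,U_k)$ has a density, then $\Prob(C_j\cap C_k,\,(V_j,V_k)\in N)=0$ for every null set $N\subset\R^2$.
\item[(d)] If $\lambda_p(\bR(\bX^m))\to0$, then $a^\top Y=0$ a.s.\ for some unit vector $a$.
\item[(e)] On $C_j$ we have $Y_j=h_j(U_j)$, where $J(u-\epsilon)\le h_j(u)\le J(u+\epsilon)$ for almost all $u\in(\epsilon,1-\epsilon)$. Moreover, $\E(|Y_j|-K)_+\le\E(|J(U_j)|-K)_+$ for all $K\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a data sequence without ties whose empirical distribution converges to $F$. For each cell, record its clean value $u_{ij}$, its contaminated midrank divided by $n+1$, denoted by $v_{ij}$, its contaminated score $y_{ij}$, and the indicator that it was retained.

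For Spearman and Gaussian scores, $u\mapsto(|J(u)|-K)_+$ is convex. Midranks are averages of ranks, so Jensen's inequality gives
\begin{equation}\label{eq:tail}
\limsup_n\frac1n\sum_i(|y_{ij}|-K)_+\le\int_0^1(|J(u)|-K)_+\,du.
\end{equation}
For quadrant scores this follows from $|y_{ij}|\le1$. The empirical distributions of the recorded rows are thus tight, and we pass to a weakly convergent subsequence. Its limit satisfies (a). Fatou's lemma gives the last part of (e). Taking a convergent subsequence of eigenvectors, it also gives (d).

For retained cells, $v_{ij}=g_{nj}(u_{ij})$, where
\[
g_{nj}(u)=\frac{\#\{l:x^m_{lj}<u\}+\frac12\#\{l:x^m_{lj}=u\}+\frac12}{n+1},\qquad
\sup_{0<u<1}|g_{nj}(u)-u|\le\epsilon+o(1).
\]
Likewise $y_{ij}=h_{nj}(u_{ij})$, with $h_{nj}=J\circ g_{nj}$ or $h_{nj}(u)=\sign(u-\med_l x^m_{lj})$. These functions are nondecreasing. By Helly's theorem we may assume that they converge pointwise to $g_j$ and $h_j$, allowing infinite values for $h_j$. If $u_n\to u$ and $g_j$ is continuous at $u$, then $g_{nj}(u_n)\to g_j(u)$, and similarly for $h_j$. Almost surely $U_j$ is a continuity point of both. Hence $V_j=g_j(U_j)$ and $Y_j=h_j(U_j)$ on $C_j$, and (e) follows.

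For a given cell, at most $2t$ cells have a strictly larger midrank that exceeds its own by at most $t$. The fraction of pairs with $0<|v_{ij}-v_{lj}|<\eta$ is therefore $O(\eta)$. Replacing $\sign(t)$ by the continuous function $\max\{-1,\min\{1,t/\eta\}\}$ changes each entry of $\bT(\bX^m)$ by $O(\eta)$. Letting $n\to\infty$ and then $\eta\to0$ proves (b).

Midranks of retained cells differ by at least one. Thus the law of $V_j$ restricted to $C_j$ is dominated by Lebesgue measure, which gives the first part of (c). With $q_j(u)=\Prob(C_j\mid U_j=u)$, it also gives
\[
\iint 1_N(g_j(u),g_k(u'))\,q_j(u)q_k(u')\,du\,du'=0.
\]
So the set on which the integrand is positive is null. Since $q_j(U_j)>0$ a.s.\ on $C_j$, the second part of (c) follows.
\end{proof}

\section{Breakdown point of the Kendall matrix}
\label{sec:kendall}

\subsection{Fixed dimension}

A null vector of a Kendall matrix imposes an equation on every \emph{pair} of rows. We show that these equations can only hold if at least half of the cells involved are contaminated, in almost every row.

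\begin{proposition}\label{prop:rigid}
Let $V$ be a random vector in $\R^d$ and let $C_1,\dots,C_d$ be events such that
\begin{itemize}
\item[(i)] $\Prob(C_j,\,V_j=t)=0$ for all $j$ and $t$;
\item[(ii)] $\Prob(C_j\cap C_k,\,(V_j,V_k)\in N)=0$ for all $j\ne k$ and all null sets $N\subset\R^2$.
\end{itemize}
Suppose that $a_1,\dots,a_d$ are nonzero and that, for an independent copy $V'$,
\begin{equation}\label{eq:null}
\sum_{k=1}^d a_k\sign(V_k-V_k')=0\quad\text{a.s.}
\end{equation}
Then $\sum_j1_{C_j}\le d/2$ almost surely.
\end{proposition}

\begin{proof}
Let $\mu$ be the law of $V$, and let $A_k$ be the countable set of atoms of $V_k$. A \emph{box} is a product set whose $k$th factor is an open interval with rational endpoints or a single point of $A_k$. There are countably many boxes. Call $v\in\R^d$ \emph{regular} if
\begin{itemize}
\item[(R1)] $\sum_ka_k\sign(v_k-z_k)=0$ for $\mu$-almost all $z$;
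\item[(R2)] for every box $B\ni v$ and every $j$ with $v_j\notin A_j$, both $B\cap\{z_j<v_j\}$ and $B\cap\{z_j>v_j\}$ have positive $\mu$-measure.
\end{itemize}
Then $V$ is almost surely regular. For (R1), this is (\ref{eq:null}) and Fubini's theorem. For (R2), fix $B$ and $j$, and let $\nu$ be the $j$th margin of the restriction of $\mu$ to $B$. The set $\{t:\nu((-\infty,t))=0\}$ can carry $\nu$-mass only at its right endpoint, which then belongs to $A_j$. The other side is treated in the same way, and there are only countably many pairs $(B,j)$.

We claim that for regular points $v$ and $w$,
\begin{equation}\label{eq:partner}
v_j=w_j\notin A_j\quad\Longrightarrow\quad v_k=w_k\notin A_k\ \text{ for some }k\ne j.
\end{equation}
Suppose the conclusion fails. For each $k\neq j$, either $v_k\ne w_k$ or $v_k=w_k\in A_k$. In the first case choose a rational interval containing $w_k$ but not $v_k$, and in the second case choose $\{w_k\}$. Together with any rational interval around $w_j$, this defines a box $B\ni w$ on which $\sign(v_k-z_k)$ is constant for every $k\ne j$. By (R2) for $w$, the remaining term $\sign(v_j-z_j)$ takes both values $\pm1$ on subsets of $B$ of positive measure. Then (R1) for $v$ forces $a_j=0$, a contradiction.

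For each $j$, there is a Borel map $w^j:\R\to\R^d$ such that, almost surely, $w^j(V_j)$ is regular and has $j$th coordinate $V_j$. Indeed, one can generate the conditional law of $V$ given $V_j$ as $\psi(V_j,\omega)$, with $\psi$ Borel and $\omega$ an independent uniform variable. By Fubini's theorem, $w^j=\psi(\cdot,\omega)$ works for almost every fixed $\omega$.

By (i), $V_j\notin A_j$ a.s.\ on $C_j$. Applying (\ref{eq:partner}) to $V$ and $w^j(V_j)$, we find that a.s.\ on $C_j$ there is an index $k\ne j$ with
\[
V_k=w^j_k(V_j)\notin A_k.
\]
Call such a $k$ a \emph{partner} of $j$, and call $j$ \emph{clean} if $C_j$ occurs.

A partner of a clean index is almost surely not clean. This follows from (ii), because the graph of $w^j_k$ is a null set.

Two clean indices $j\ne l$ almost surely have no common partner $k$. To see this, let $Q$ be the countable set of values whose preimage under $w^l_k$ has positive Lebesgue measure. By Fubini's theorem,
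\[
N=\{(t,t'):\ w^j_k(t)=w^l_k(t')\notin Q\}
\]
is a null set. If $k$ is a common partner, then $(V_j,V_l)\in N$ or $V_k\in Q\setminus A_k$. The first event has probability zero on $C_j\cap C_l$ by (ii). The second has probability zero because $Q\setminus A_k$ is countable and contains no atom.

Choosing a partner for every clean index thus gives, almost surely, an injection from the clean indices into the others.
\end{proof}

\begin{theorem}\label{thm:kendall}
Let $p\ge2$, and let every bivariate margin of $F$ have a density. Then
\[
\epsilon^-(\bT,F)=1/2.
\]
\end{theorem}

\begin{proof}
By (\ref{eq:half}), only the lower bound is needed. Transform the margins to uniform ones, which preserves the existence of bivariate densities. Fix $\epsilon<1/2$ and a data sequence for which Lemma~\ref{lem:limit} holds, and suppose that $\liminf\Lambda_n(\epsilon)=0$. Apply the lemma to contaminated samples with $\lambda_p(\bT(\bX^m))\to0$. The limit matrix in (b) has a null vector $a\ne0$, so (\ref{eq:null}) holds on the $d$ coordinates with $a_k\ne0$. By (c), Proposition~\ref{prop:rigid} applies to these coordinates. Taking expectations and using (a) gives $d(1-\epsilon)\le d/2$, a contradiction.
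\end{proof}

No joint density is required. For example, the theorem covers singular normal distributions, provided that no variable is constant and no two are perfectly correlated. The Kendall matrix need not be singular when the data lie in a hyperplane, and this is why the $1/p$ bound of \citet{RR23} does not apply to it.

\subsection{Growing dimension}

Theorem~\ref{thm:kendall} does not say how large $n$ must be. We now show that a constant fraction of contamination is tolerated as soon as $n$ is of order $p\log n$. Given vectors $f_1,\dots,f_n\in\R^p$, a column $v\in\R^n$ and sets of rows $I,I'$, put
\[
\Gamma(v;I,I')=\frac1{n^2}\sum_{i\in I}\sum_{l\in I'}\sign(v_i-v_l)\,f_i\circ f_l\ \in\R^p,
\]
where $\circ$ is the coordinatewise product. The next lemma bounds this vector for all orderings at once. The dyadic splitting in its proof is a classical device, used for random tournaments by \citet{Vega}.

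\begin{lemma}\label{lem:dyadic}
Write $f(I)=n^{-1}\sum_{i\in I}f_i$. Suppose that for every set of rows $I$,
\begin{equation}\label{eq:subset}
\|f(I)\|_2^2\le K\,t\,(\sqrt t+p/n),\qquad t=|I|/n.
\end{equation}
Then for all $v$, $I$ and $I'$,
\[
\|\Gamma(v;I,I')\|_1\le K\,\frac{\sqrt{|I||I'|}}{n}\Big(4+\frac{p\lceil\log_2n\rceil}{n}\Big).
\]
\end{lemma}

\begin{proof}
Breaking ties in two opposite ways and averaging reproduces the signs, so we may assume that $v$ has no ties. Sort the rows by $v$ and halve the list repeatedly. At level $\ell=1,\dots,\lceil\log_2n\rceil$, every block $B$ has at most $2^{1-\ell}n$ rows and a sibling $B^*$. Each ordered pair of distinct rows lies in exactly one set $B\times B^*$, on which the sign is constant. Hence
\[
\|\Gamma(v;I,I')\|_1\le\sum_\ell\ \sum_{B\text{ at level }\ell}\|f(B\cap I)\|_2\,\|f(B^*\cap I')\|_2.
\]
At level $\ell$, (\ref{eq:subset}) gives $\sum_B\|f(B\cap I)\|_2^2\le K(|I|/n)(2^{(1-\ell)/2}+p/n)$, and likewise for $I'$. Apply the Cauchy--Schwarz inequality and sum over $\ell$.
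\end{proof}

\begin{theorem}\label{thm:finite}
For every $\kappa\in(0,1]$ there is a $c>0$ with the following property. Let $F$ have a normal copula with correlation matrix $\Sigma$, where $\lambda_p(\Sigma)\ge\kappa$. If $n\ge2$ and $p\log n\le cn$, then with probability at least $1-1/n$,
\[
a^\top\bT(\bX^m)\,a\ge c\,\|a\|_1^2/p\qquad\text{for all }a\in\R^p\text{ and all }\bX^m\text{ with }m\le cn.
\]
In particular, $\lambda_p(\bT(\bX^m))\ge c/p$ for all these samples.
\end{theorem}

\begin{proof}
We may assume $x_i\sim N(0,\Sigma)$. Constants $C$ depend only on $\kappa$. By taking $c$ small, we ensure that $n$ is large and $p\le n$. Let $\Theta=\Sigma^{-1}$ and
\[
\xi_{ij}=(\Theta x_i)_j/\sqrt{\Theta_{jj}}.
\]
The variable $\xi_{ij}$ is standard normal and independent of $x_{ik}$ for $k\ne j$. Since $1\le\Theta_{jj}\le1/\kappa$, its correlation with $x_{ij}$ is $r_j=\Theta_{jj}^{-1/2}\ge\sqrt\kappa$, and the covariance matrix of $\xi_i$ has norm at most $1/\kappa$. Split the rows into halves $H$ and $H'$, and set
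\[
f_{ij}=\xi_{ij}\quad(i\in H),\qquad f_{ij}=\cos\xi_{ij}-e^{-1/2}\quad(i\in H').
\]
The $f_i$ are independent and centered, and each is a $\kappa^{-1/2}$-Lipschitz function of a standard normal vector. Write $\Gamma(v)=\Gamma(v;H,H')$, and let $x^k$ be the $k$th clean column. We need four events, each of probability at least $1-n^{-2}$.

\emph{Subset sums.} If $|I|=s$, then $\|\sum_{i\in I}f_i\|_2$ has mean at most $\sqrt{sp}$ and Lipschitz constant $\sqrt{s/\kappa}$. By Gaussian concentration, it exceeds its mean by $s\sqrt{10\log(en/s)/\kappa}$ with probability at most $(en/s)^{-5s}$. There are at most $(en/s)^s$ such sets. A union bound gives (\ref{eq:subset}) with $K=C$.

\emph{Operator norm.} Let $\mathbf G$ be the matrix with rows $f_i$. For unit vectors $u,u'$, the variable $u^\top\mathbf Gu'$ is centered and $\kappa^{-1/2}$-Lipschitz. Concentration and a union bound over $1/4$-nets of the two spheres give $\|\mathbf G\|_{\mathrm{op}}\le C\sqrt n$.

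\emph{Off-diagonal terms.} Let $j\ne k$ and condition on $x^k$, which is independent of $(\xi_{ij})_{i\le n}$. Hoeffding's inequality bounds all the sums $\sum_{l\in H'}\sign(x_{ik}-x_{lk})f_{lj}$ in absolute value by $C\sqrt{n\log n}$. Given these sums, $\Gamma(x^k)_j$ is centered normal with standard deviation at most $C\sqrt{\log n}/n$. Thus $|\Gamma(x^k)_j|\le C(\log n)/n$ for all $j\ne k$.

\emph{Diagonal terms.} Let $\phi$ be the standard normal density. For $i\in H$ and $l\in H'$, we have $\E[\sign(x_{ik}-t)\xi_{ik}]=2r_k\phi(t)$ and $\E[\cos\xi_{lk}\mid x_{lk}]=e^{-(1-r_k^2)/2}\cos(r_kx_{lk})$. Using $\int\phi(t)^2\cos(rt)\,dt=e^{-r^2/4}/(2\sqrt\pi)$, we obtain
\[
\E[\sign(x_{ik}-x_{lk})f_{ik}f_{lk}]=\frac{r_k}{\sqrt{\pi e}}\big(e^{r_k^2/4}-1\big)\ge\frac{\kappa^{3/2}}{12}.
\]
Up to the factor $|H||H'|/n^2\ge2/9$, $\Gamma(x^k)_k$ is a two-sample $U$-statistic with this sub-Gaussian kernel. It is an average of means of $\lfloor n/2\rfloor$ independent terms \citep[Section 5]{Hoeffding}, so it deviates from its expectation by at most $C\sqrt{(\log n)/n}$. Hence $\Gamma(x^k)_k\ge2\gamma$ for all $k$, where $\gamma=\kappa^{3/2}/200$.

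Now assume that the four events hold. Let $\tilde x^k$ be the $k$th column of $\bX^m$ and $D$ its set of replaced rows. Signs can only change on $(H\cap D)\times H'$ and on $(H\setminus D)\times(H'\cap D)$. Lemma~\ref{lem:dyadic}, applied to both columns on both sets, gives
\[
\|\Gamma(\tilde x^k)-\Gamma(x^k)\|_1\le C\sqrt{m/n}.
\]
For small enough $c$, it follows that
\begin{equation}\label{eq:lowerGamma}
\Big\|\sum_ka_k\Gamma(\tilde x^k)\Big\|_1\ge\Big(2\gamma-C\frac{p\log n}{n}-C\sqrt{\frac mn}\Big)\|a\|_1\ge\gamma\|a\|_1.
\end{equation}
Define $M_{il}=\sum_ka_k\sign(\tilde x_{ik}-\tilde x_{lk})$ for $(i,l)\in H\times H'$, and $M_{il}=0$ otherwise. The vector on the left of (\ref{eq:lowerGamma}) is the diagonal of $n^{-2}\mathbf G^\top M\mathbf G$. Its $\ell_1$-norm is at most
\[
\sqrt p\;n^{-2}\|\mathbf G\|_{\mathrm{op}}^2\|M\|_F\le C\sqrt{p\;a^\top\bT(\bX^m)a}.
\]
Comparing this with (\ref{eq:lowerGamma}) and decreasing $c$ completes the proof.
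\end{proof}

The tolerated fraction in Theorem~\ref{thm:finite} does not depend on $p$. The eigenvalue bound does, and its order $1/p$ cannot be improved. Take independent uniform columns and select each cell of columns $2,\dots,p$ with probability $\epsilon$. Move the selected cells into the gap between retained values that contains $1/2$, ordered as in column 1. For a pair of rows, given column 1, the other $p-1$ signs are independent with mean $\epsilon^2\sign(x_{i1}-x_{l1})$. The vector with $a_1=1$ and $a_k=-1/(\epsilon^2(p-1))$ for $k\ge2$ then satisfies $\E[a^\top\bT a]\le1/(\epsilon^4(p-1))$.

\section{Breakdown point of the score matrices}
\label{sec:scores}

A null vector of a score matrix imposes only one equation per row. A signed sum of $p$ scores is typically of order $\sqrt p$, so about $\sqrt p$ cells per row should suffice to cancel it. The difficulty is that replacing cells also changes the ranks of the retained ones. We avoid this by a contamination that preserves all margins exactly. It produces a vector with given margins and constant sum, a complete mix in the terminology of \citet{WangWang}, which differs from the clean vector in few coordinates.

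Let $U\sim F$ have uniform margins. We call the copula \emph{radially symmetric} if $U$ and $(1-U_1,\dots,1-U_p)$ have the same law, as is the case for all elliptical distributions. Assume that $p$ is even, ignoring the last column otherwise. Fix signs $b_j=\pm1$ and put $Z_j=b_jJ(U_j)$. Let $L=0$ for quadrant scores and $L=\lceil p^{1/4}\rceil$ otherwise.

Reserve a uniformly random set $D$ of $10L$ coordinates, independent of $U$, and let $s=\sum_{j\notin D}Z_j$. To \emph{flip} a cell means to replace $U_j$ by $1-U_j$, and thus $Z_j$ by $-Z_j$. Flip the unreserved cells with $sZ_j>0$ one at a time, until the sum over the unreserved cells is zero or has changed sign. The order is either uniformly random, or by decreasing $|Z_j|$ with ties broken at random. Let $\pi_j$ be the probability that cell $j$ is flipped.

\begin{lemma}\label{lem:flip}
Let the copula be radially symmetric and let $p$ exceed an absolute constant. Then $\Lambda_n(\epsilon)\to0$ a.s.\ for the score matrix whenever $\epsilon>\max_j\pi_j+10L/p$.
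\end{lemma}

\begin{proof}
Condition on $D$. Flipping preserves $|U_j-1/2|$, and the procedure commutes with the reflection of the whole row. So each unreserved cell is still uniform, and the final sum $\tau$ over these cells has a symmetric law. Also $|\tau|\le2\max_j|Z_j|$. For quadrant scores, $s$ is even and changes in steps of two, so $\tau=0$.

For the other scores, we cancel $\tau$ with the reserved cells. Let $\varphi$ be the density of $Z_j$. Take $W$ uniform on $[-1/2,1/2]$ and independent of everything else, and let $\nu$ be the symmetric density of $W-\tau/(2L)$. We claim that $\nu\le5\varphi$. On $[-1,1]$, this holds because $\nu\le1$ and $\varphi\ge1/5$. For $|z|>1$,
\[
\nu(z)\le\Prob\big(\max_j|Z_j|\ge L|z|/2\big).
\]
For large $p$, this is zero for Spearman scores and at most $2p\exp(-L^2z^2/8)\le\varphi(z)$ for Gaussian scores.

Group the reserved cells into $5L$ pairs and select $L$ pairs at random. Give each selected pair the signed scores
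\[
\big(W-\tau/(2L),\ -W-\tau/(2L)\big).
\]
Give each other pair the signed scores $(W',-W')$, where $W'$ is independent with the symmetric density $(5\varphi-\nu)/4$. Every reserved cell then has density $\varphi$, and together they sum to $-\tau$.

We have obtained a vector $\tilde U$ with uniform margins such that
\[
\sum_jb_jJ(\tilde U_j)=0\quad\text{a.s.},\qquad \Prob(\tilde U_j\ne U_j)\le\pi_j+10L/p<\epsilon.
\]
Apply this construction independently to every row. By the law of large numbers, eventually at most $\epsilon n$ cells per column are replaced. The scores of the new sample satisfy $n^{-1}\sum_i(y_{ij}-J(\tilde u_{ij}))^2\to0$ a.s. Indeed, this is the squared Wasserstein distance between two empirical distributions that both converge, with their second moments, to the law of $J(U_j)$. Hence $b^\top\bR(\bX^m)b\to0$.
\end{proof}

\begin{theorem}\label{thm:scores}
\textup{(a)} There is an absolute constant $C$ such that, for the three score matrices and every $F$ with radially symmetric copula, $\epsilon^-(\bR,F)\le C/\sqrt p$.

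\textup{(b)} If $F$ has independent coordinates, then as $p\to\infty$,
\[
\epsilon^-(\bR,F)\sim\frac1{M_p\sqrt{2\pi p}},\qquad
M_p=\begin{cases}1&\text{for quadrant correlation},\\ \sqrt3&\text{for Spearman correlation},\\ \sqrt{\log p}&\text{for Gaussian rank correlation}.\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Part (a).} By (\ref{eq:half}) we may assume that $p$ is large. Use the random order, generated by independent uniform marks. Condition on $Z$ and $D$, and take all norms over the unreserved coordinates. The cells eligible for flipping have total magnitude at least $\|Z\|_1/2$. A cell with mark $u$ is flipped only if the eligible cells with smaller marks have total magnitude below $|s|/2$.

If $\|Z\|_\infty\le\|Z\|_1/4$, this total has mean at least $u\|Z\|_1/4$. For $u\ge4|s|/\|Z\|_1$, Chernoff's inequality then bounds the probability of a flip by $\exp(-u\|Z\|_1/(32\|Z\|_\infty))$. Integrating over $u$ gives, for every $j$,
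\[
\pi_j\le\E\,\frac{4|s|+32\|Z\|_\infty}{\|Z\|_1}.
\]
Rows with $\|Z\|_\infty>\|Z\|_1/4$ are covered because the fraction then exceeds one. The average of $|s|$ over all sign vectors $b$ is at most $\|Z\|_2$. So some $b$ achieves $\max_j\pi_j\le36\,\E[\|Z\|_2/\|Z\|_1]$.

Let $m_r$ be the average of $|Z_j|^r$ over the $p'=p-10L$ unreserved cells. Since $m_2\le m_1^{2/3}m_4^{1/3}$, the inequalities of H\"older and Jensen give
\[
\sqrt{p'}\;\E\frac{\|Z\|_2}{\|Z\|_1}\le\E\big[m_4^{1/6}m_1^{-2/3}\big]\le(\E Z_1^4)^{1/6}\big(\E|Z_1|^{-4/5}\big)^{5/6}<\infty.
\]
Lemma~\ref{lem:flip} now yields (a).

\emph{Upper bound in (b).} Take all $b_j=1$ and flip in decreasing order of magnitude. Fix $\theta\in(0,1)$ and put $t=\theta M_p$. The probability $\Prob(Z_1\ge t)$ is a positive constant for the two bounded scores, and equals $p^{-\theta^2/2+o(1)}$ for Gaussian scores. By Chernoff bounds, there is an $\alpha>0$ such that the following holds with probability $1-o(1/p)$: we have $|s|\le p^{1/2+\alpha}$, and at least $p^{1/2+2\alpha}$ unreserved scores lie in each of $[t,\infty)$ and $(-\infty,-t]$.

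On this event at most $|s|/(2t)+1$ cells are flipped, and otherwise at most $p$. Since $\E|s|\sim\sqrt{2p/\pi}$, exchangeability gives
\[
\pi_j\le\frac{1+o(1)}{\theta M_p\sqrt{2\pi p}}.
\]
The term $10L/p$ is of smaller order. Apply Lemma~\ref{lem:flip} and let $\theta\to1$.

\emph{Lower bound in (b).} Fix $\theta\in(0,1)$ and let $\epsilon=\theta/(M_p\sqrt{2\pi p})$. Suppose that $\liminf_n\Lambda_n(\epsilon)=0$ for a data sequence to which Lemma~\ref{lem:limit} applies. The lemma provides a unit vector $a$ with $a^\top Y=0$. We show that this is impossible for large $p$. All terms $o(1)$ refer to $p\to\infty$ and are uniform in $a$ and in the contamination.

Put $Z_j=J(U_j)$. Let $K=M_p$ for the bounded scores and $K=\Phi^{-1}(1-\epsilon)\sim M_p$ for Gaussian scores. Let $\bar h_j$ be $h_j$ truncated to $[-K,K]$. In all three cases $\E(|Z_j|-K)_+\le2\epsilon/K$, with zero on the left for the bounded scores. Lemma~\ref{lem:limit}(a) and (e) therefore give
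\begin{equation}\label{eq:direct}
\E|Y_j-\bar h_j(U_j)|\le2K\epsilon+\E(|Z_j|-K)_+=(\theta+o(1))\sqrt{\frac2{\pi p}}.
\end{equation}

The shift of the retained scores is described by $d_j=\bar h_j-J$. On $(2\epsilon,1-2\epsilon)$ we have $|d_j(u)|\le J(u+\epsilon)-J(u-\epsilon)$ almost everywhere. This bound is at most $2K$ and has integral at most $4K\epsilon$. On the remaining set, of measure $4\epsilon$, we have $|d_j|\le K+|J|$. As $K^2\epsilon\to0$, it follows that $\max_j\E\,d_j(U_j)^2=o(1)$.

Let $w=\sign(a^\top Z)$, which has mean zero. By independence of the coordinates,
\[
\Big|\E\Big[w\sum_ja_jd_j(U_j)\Big]\Big|\le\Big(\sum_ja_j^2\operatorname{Var}d_j(U_j)\Big)^{1/2}=o(1).
\]
Together with $\E[w\,a^\top Y]=0$ and (\ref{eq:direct}), this gives
\begin{equation}\label{eq:up}
\E|a^\top Z|\le\theta\sqrt{\frac2{\pi p}}\,\|a\|_1+o(1).
\end{equation}

For a bound in the other direction, obtain $a'$ from $a$ by setting the coordinates with $|a_j|>p^{-1/4}$ to zero. Then $\|a-a'\|_1\le p^{1/4}$. We use the mean central limit theorem \citep{Goldstein}: a sum of independent centered variables $\zeta_j$ with total variance $\sigma^2$ is within $L_1$-Wasserstein distance $\sum_j\E|\zeta_j|^3/\sigma^2$ of $N(0,\sigma^2)$. With Jensen's inequality, it yields
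\begin{equation}\label{eq:down}
\E|a^\top Z|\ge\E|a'^\top Z|\ge\sqrt{\frac2\pi}\,\|a'\|_2-O(p^{-1/4})\ge\sqrt{\frac2{\pi p}}\,\|a\|_1-o(1).
\end{equation}
From (\ref{eq:up}) and (\ref{eq:down}) we get $(1-\theta)\,\E|a^\top Z|\le o(1)$. But $\E(a^\top Z)^2=1$ and $\E(a^\top Z)^4\le3$, so $\E|a^\top Z|\ge1/\sqrt3$ by H\"older's inequality. This is a contradiction for large $p$. Letting $\theta\to1$ completes the proof.
\end{proof}

For $p=452$, the dimension of the stock data in \citet{OC}, the leading terms in (b) are 1.9\%, 1.1\% and 0.8\%.

\section{Application to precision matrix estimation}
\label{sec:app}

Let $\mathbf A$ be one of the four matrices, and let $\mathbf Q$ be the diagonal matrix of the columnwise $Q_n$ scales \citep{RC}. The estimator of \citet{OC} is
\[
\hat\Theta_\rho=\operatorname*{arg\,max}_{\Theta\succ0}\ \log\det\Theta-\tr(\bS\Theta)-\rho\sum_{j,k}|\Theta_{jk}|,\qquad \bS=\mathbf Q\mathbf A\mathbf Q,
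\]
and $\hat\Theta_0=\bS^{-1}$. The next result identifies $\epsilon^-$ as its breakdown point when the penalty is not bounded away from zero.

\begin{proposition}\label{prop:glasso}
\textup{(a)} If $\epsilon<\epsilon^-(\mathbf A,F)$, then almost surely there is a $K<\infty$ such that the eigenvalues of $\hat\Theta_\rho(\bX^m)$ lie in $[1/K,K]$ for all large $n$, all $\bX^m$ with $m\le\epsilon n$, and all $\rho\in[0,1]$.

\textup{(b)} If $\epsilon^-(\mathbf A,F)<\epsilon<1/2$ and $0<\rho_n\to0$, then almost surely
\[
\limsup_{n\to\infty}\ \sup_{\bX^m:\ m\le\epsilon n}\lambda_1(\hat\Theta_{\rho_n}(\bX^m))=\infty.
\]
\end{proposition}

\begin{proof}
Up to a constant, $Q_n$ is a quantile of the pairwise distances whose level tends to $1/4$. Let $\epsilon<1/2$. The fraction of pairs with both cells retained is asymptotically at least $(1-\epsilon)^2>1/4$, so $Q_n$ stays bounded. The fraction of pairs at distance at most $\eta$ is asymptotically at most $\epsilon^2+2\sup_t\Prob(|x_{1j}-t|\le\eta)$. This is below $1/4$ for small $\eta$, so $Q_n$ stays away from zero. Thus $\lambda_1(\bS)$ is bounded, and $\lambda_p(\bS)$ is within constant factors of $\lambda_p(\mathbf A)$.

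As in \citet{OC}, the first order condition gives $\|\hat\Theta_\rho^{-1}-\bS\|_{\mathrm{op}}\le p\rho$. It also gives $\tr(\bS\hat\Theta_\rho)+\rho\sum_{j,k}|(\hat\Theta_\rho)_{jk}|=p$, and hence the bound $\lambda_1(\hat\Theta_\rho)\le p/\rho$ of \citet{Banerjee}. Using the first fact for $\rho\le\lambda_p(\bS)/(2p)$ and both facts for larger $\rho$, we obtain
\[
\frac1{\lambda_p(\bS)+p\rho}\le\lambda_1(\hat\Theta_\rho)\le\frac{2p^2}{\lambda_p(\bS)},\qquad
\lambda_p(\hat\Theta_\rho)\ge\frac1{\lambda_1(\bS)+p\rho}.
\]
This proves (a). In (b), the event $\{\liminf\Lambda_n(\epsilon)=0\}$ has positive probability and is invariant under finite permutations of the rows. It has probability one by the Hewitt--Savage law, and the first inequality applies.
\end{proof}

With the Kendall matrix, part (a) holds for every $\epsilon<1/2$ under the assumption of Theorem~\ref{thm:kendall}. It covers any data-driven choice of $\rho\in[0,1]$, including a cross validation that has itself been misled by the outliers. In particular, the finite-sample breakdown point of the unpenalized estimator $\bS^{-1}$, as defined by \citet{OC}, tends to $1/2$ almost surely.

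At a normal distribution with correlation $r$, the Kendall coefficient estimates $(2/\pi)\arcsin r$. Its bias is that of quadrant correlation and is at most $0.211$. The bias can be made small without losing the breakdown point. For $0<\alpha\le1$, the matrix $(1-\alpha)\bR_{\mathrm{Gauss}}+\alpha\bT$ dominates $\alpha\bT$, so its implosion breakdown point is $1/2$, while its bias at the normal model is at most $0.211\alpha$. For $\alpha=0.08$, this is below the maximal bias $0.018$ of Spearman correlation. Unlike shrinkage towards the identity, this mixture remains singular when two variables are exact copies of each other.

\section{Conclusions}
\label{sec:concl}

The quadrant, Spearman and Gaussian rank matrices implode under a fraction of contaminated cells that vanishes as the dimension grows. The 50\% breakdown point of the precision matrix estimators built on them therefore depends on keeping the penalty away from zero. The Kendall matrix is also positive semidefinite and computed pairwise, and it has implosion breakdown point 50\% by itself.

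Two questions remain open. The constant in Theorem~\ref{thm:finite} is small, and we do not know whether every fraction below $1/2$ is tolerated when $n$ is only polynomial in $p$. Furthermore, the Kendall matrix can have rank as large as $n(n-1)/2$, so it can be invertible when $p>n$. Its breakdown point in that range is not determined by our results.

\end{document}
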